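# Placebo tests and interactive fixed effects: Can an effect be too large to detect?

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper derives the power of the permutation-based placebo test whose statistic is the interactive fixed effects (IFE) estimate. We show that the test fails against large effects, even if treatment is randomized and its effect is homogeneous. In a panel of fixed size, with any positive number of fitted factors, the expected p-value exceeds one half once the effect is large enough, and power is below twice the level. The constant two is sharp. In large panels with surplus factors, or with an information criterion choosing their number, power converges to the level against every fixed nonzero effect. With the correct number of factors, it can converge to zero. Ranking assignments by their sums of squared errors restores consistency.

## 1 Introduction

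Placebo tests are a standard way to assess policy effects in panels with latent factors (Abadie, Diamond and Hainmueller, 2010). The researcher reassigns treatment at random, recomputes the estimate, and asks whether the original estimate is unusually large. Under random assignment, the size of the test is controlled whatever the estimator. One would expect it also to have power whenever the estimator is accurate.

Cardoso, Ferman and Fernandes (2026) show that the IFE estimator of Bai (2009) can absorb heterogeneous treatment effects into its factors, which then act as bad controls. They add that identification may fail altogether if the heterogeneity is time-invariant. Homogeneous effects are their benign benchmark, and their application bases inference on a placebo test with the absolute IFE estimate as the statistic. We ask what their mechanism does to the *placebo* regressions. Seen from a placebo assignment, even a homogeneous effect is a time-invariant, unit-specific shift that starts on the treatment date.

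We find that the test cannot detect large effects. Once a fitted factor absorbs the true effect, the placebo coefficient only rotates the loadings of that factor. The best rotation does not depend on which of the two assignments actually took place. Hence the ratio of the placebo estimate to the actual estimate turns into its reciprocal when the assignments trade places, and half of all placebo estimates exceed the actual one. This bounds power by twice the level, with no model for the untreated outcomes.

In large panels, moderate effects are already too large. With one or more surplus factors, the limiting power is that of a one-sided normal test whose noncentrality is *inversely* proportional to the squared effect. It falls from one to the level as the effect passes the order $T^{-1/4}$, where $T$ is the number of periods. Knowing the number of factors does not solve the problem, since the p-value then converges to one against all large effects of one sign, under a nondegeneracy condition. The IFE estimator itself is consistent in all these cases.

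The closest result we know is by Lei and Sudijono (2024). They call a placebo test consistent if its power tends to one as the effect grows in a fixed panel. They show that a common synthetic-control test lacks this property at levels below $1/N$, the resolution of its reference distribution. The failure here occurs at every level below one half, however many assignments there are. Luo, Dasgupta, Xie and Liu (2021) point out that randomization p-values need not be monotone in the hypothesized effect, and Vogelsang (1999) studies nonmonotonic power in tests for structural change. On the IFE side, Moon and Weidner (2015) give conditions under which surplus factors are harmless for estimation, and Juodis and Weidner (2026) interpret the estimand when regressors have idiosyncratic variation. We are not aware of an earlier power analysis of the IFE placebo test.

Several of our tools come from elsewhere. Moon and Weidner (2018) note that the coefficient of a rank-one regressor is unidentified if its time profile lies in the factor space. The ratio of quadratic forms that then determines the estimate resembles limited-information maximum likelihood without identification (Phillips, 1989). Our expansion of the objective function is in the spirit of Moon and Weidner (2015), and its deterministic term matches the singular-value limit of Benaych-Georges and Nadakuditi (2012). Finally, we bound power with the tournament count that Barber, Candès, Ramdas and Tibshirani (2021) use to bound miscoverage.

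Section 2 describes the setting. Section 3 presents the results for fixed panels, large panels and alternative statistics. Section 4 gives numerical magnitudes, and Section 5 concludes. The proofs are in Appendix A.

## 2 Setting

There are $N$ units and $T$ periods. The vector $w\in\{0,1\}^T$ marks the last $T_1$ periods, in which treatment is active, with $0<T_1<T$. Let $\mathcal Z$ be the set of vectors in $\{0,1\}^N$ with $N_1$ ones, where $0<N_1<N$, and let $R=\binom N{N_1}$. We write $d\in\mathcal Z$ for the actual assignment and $Y_0$ for the $N\times T$ matrix of untreated potential outcomes.

**Assumption 1 (Sampling).** *The assignment $d$ is uniform on $\mathcal Z$ and independent of $Y_0$. The observed outcomes are $Y=Y_0+\alpha\,dw'$.*

Let $s_j(X)$ be the $j$th largest singular value of $X$. We write $\|X\|$ for the Frobenius norm, $\|X\|_2$ for the operator norm, and $M_X$ for the projection off the columns of $X$. The sum of squared errors after fitting $k$ factors is $\mathrm{SSE}_k(X)=\sum_{j>k}s_j(X)^2$. The IFE estimate under assignment $z$ and the placebo p-value are

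$$
\hat\alpha(z)\in\arg\min_{a\in\mathbb R}\mathrm{SSE}_k(Y-a\,zw'),\qquad
p=\frac1R\,\#\{z\in\mathcal Z:\ |\hat\alpha(z)|\ge|\hat\alpha(d)|\}.
$$

Minimizers exist for almost every $Y$ (Lemma A.2), and any measurable rule based on $(Y,z)$ may choose among them. The test rejects at level $\tau\in(0,1)$ if $p\le\tau$, and so $\Pr(p\le\tau)\le\tau$ when $\alpha=0$. Up to the treatment of ties, Cardoso et al. (2026) approximate $p$ by sampling from $\mathcal Z$.

## 3 Power of the placebo test

### 3.1 Fixed panels

The first result holds for almost every $Y_0$. It therefore holds with probability one whenever the untreated outcomes have a joint density.

**Proposition 1 (Large Effects).** *Let Assumption 1 hold, with $1\le k<\min(N,T)$. For Lebesgue-almost every $Y_0$, there is a finite $A$ such that, for all $|\alpha|\ge A$, the p-value equals a number $p_\infty(d)$ that does not depend on $\alpha$. Conditional on $Y_0$:*

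*(i) $\mathbb E\,p_\infty=(R+1)/(2R)$, and $\Pr(p_\infty\le\tau)<2\tau$ for every $\tau$.*

*(ii) If $k=1$, then $p_\infty$ is uniform on $\{1/R,2/R,\dots,1\}$.*

*(iii) If $k\ge2$, the constant two cannot be lowered. For $\tau\le1/2$, $N_1=1$ and $T>N$, we have $\Pr(p_\infty\le\tau)\ge2\tau-(2k+1)/N$ for almost every $Y_0$ in a nonempty open set.*

To see why, note that the placebo regression fits $k$ factors to

$$
Y-a\,zw'=Y_0+(\alpha d-az)w'.
$$

For large $|\alpha|$, one factor absorbs the last term whatever the value of $a$. Least squares then uses $a$ to point the loadings $\alpha d-az$ in the direction $xd+yz$ that best helps to fit $Y_0$. The placebo estimate is close to $-\alpha y/x$. Had $z$ been the actual assignment and $d$ the placebo, it would have been close to $-\alpha x/y$. Exactly one of these exceeds $|\alpha|$ in absolute value.

**Remark 1 (Confidence sets).** Testing $\alpha=a_0$ means applying the test to $Y-a_0dw'$, which replaces $\alpha$ with $\alpha-a_0$. With probability above $1-2\tau$, the confidence set that inverts the test thus contains every $a_0$ with $|a_0-\alpha|\ge A$. A 95% confidence set is unbounded in both directions more than 90% of the time. A grid search near the point estimate need not reveal this.

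**Remark 2 (Additive fixed effects).** The proofs of (i) and (ii) only require $w\neq0$ and assignments that are pairwise nonparallel vectors of equal length. After demeaning, they also cover regressions with unit and time effects, provided that $N_1\ne N/2$ and $k<\min(N,T)-1$.

### 3.2 Large panels

To determine how large the effect must be, we now impose a factor model with $k_0\ge0$ factors.

**Assumption 2 (Factor Structure).** *We have $Y_0=\Lambda F'+E$, and the following conditions hold as $T\to\infty$:*

*(i) $N/T$ has a positive finite limit, and $N_1/N\to\pi\in(0,1)$.*

*(ii) $\Lambda$ and $F$ are deterministic, with $k_0$ columns and bounded entries. Moreover, $\Lambda'\Lambda/N\to\Sigma>0$, $\Lambda'\mathbf 1/N\to\bar\lambda$, and $(F,w)'(F,w)/T$ has a positive definite limit.*

*(iii) The entries of $E$ are iid draws from a fixed sub-Gaussian density with mean zero and variance $\sigma^2$.*

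Let $\ell=\bar\lambda'\Sigma^{-1}\bar\lambda\in[0,1]$, with $\ell=0$ if $k_0=0$, and define

$$
\mathcal D=\pi(1-\pi\ell)\lim\frac{w'M_Fw}{T},\qquad \rho=\frac{\pi(1-\ell)}{1-\pi\ell}\in[0,\pi].
$$

Here $\mathcal D>0$ is the variation left in the treatment dummy after removing factors and loadings. The number $\rho$ is the limiting cosine between $M_\Lambda d$ and $M_\Lambda z$ for independent assignments. It equals zero if the factor structure includes time effects.

**Proposition 2 (Surplus Factors).** *Let Assumptions 1 and 2 hold.*

*(i) Fix $k>k_0$. Let $\alpha$ depend on $T$ in such a way that $\sqrt T|\alpha|\to\infty$ and*

$$
\delta_T=\frac{\sigma^2}{\alpha^2\,\mathcal D\sqrt{2T(1-\rho^2)}}\to\delta\in[0,\infty].
$$

*Then $\hat\alpha(d)/\alpha\xrightarrow{p}1$ and $p\xrightarrow{d}1-\Phi(Z+\delta)$, where $Z$ is standard normal with distribution function $\Phi$. In particular,*

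$$
\Pr(p\le\tau)\to\Phi\big(\delta-\Phi^{-1}(1-\tau)\big).\tag{1}
$$

*(ii) Fix $\alpha\ne0$ and $\bar k>k_0$. Suppose that each regression chooses $k\in\{0,\dots,\bar k\}$ to minimize $\log\min_a\mathrm{SSE}_k(Y-azw')+k\,g_T$, where $g_T\to0$. Then $\hat\alpha(d)\xrightarrow{p}\alpha$, and $p$ converges in distribution to the uniform law on $(0,1)$.*

Power tends to one if $T^{-1/2}\ll|\alpha|\ll T^{-1/4}$, and to $\tau$ if $|\alpha|\gg T^{-1/4}$. Two forces produce this pattern. A factor that absorbs a weak signal can tilt toward the noise and fit part of it, which pulls the placebo coefficient toward the value $\rho\alpha$ that makes the signal weakest. This pull fades as $\alpha^{-2}$. It competes with chance differences of order $\sqrt T$ in the amount of noise along different loading vectors, which do not fade.

We next give the researcher the correct number of factors. Let $\bar f=\lim F'w/T_1$, $\Omega=\lim F'M_wF/T$ and $K=\Sigma-\frac{2\pi}{1+\pi}\bar\lambda\bar\lambda'$. Both $\Omega$ and $K$ are positive definite, the latter because $\Sigma\ge\bar\lambda\bar\lambda'$.

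**Proposition 3 (Correct Number of Factors).** *Let Assumptions 1 and 2 hold, with $k=k_0\ge1$. Suppose that the smallest eigenvalue of $\Omega K$ is simple, with eigenvector $y_0$, and that $\chi=(\bar\lambda'y_0)(\bar f'Ky_0)\ne0$. There is a finite $A$ such that, for every fixed $\alpha$ with $|\alpha|\ge A$, we have $\hat\alpha(d)\xrightarrow{p}\alpha$ and*

$$
p\xrightarrow{p}1\ \text{ if }\alpha\chi<0,\qquad p\xrightarrow{p}0\ \text{ if }\alpha\chi>0.
$$

With one factor, $\chi$ has the sign of $\bar\lambda\bar f$, the mean untreated outcome after the treatment date. If that mean is positive, the test has zero limiting power against every large negative effect. Proposition 1 takes the limits in the opposite order, and shows that in any given panel the test eventually fails for both signs.

### 3.3 Alternative test statistics

Placebo coefficients are large, but placebo regressions fit worse, because they spend a factor on the true effect. This suggests the p-value

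$$
p^{\mathrm{SSE}}=\frac1R\,\#\Big\{z\in\mathcal Z:\ \min_a\mathrm{SSE}_k(Y-azw')\le\min_a\mathrm{SSE}_k(Y-adw')\Big\}.
$$

It controls size in finite samples and requires no additional regressions.

**Proposition 4 (Consistent Test).** *Let Assumptions 1 and 2 hold, and fix $k\ge k_0$. If $\sqrt T\alpha_T\to\infty$, then $\sup_{|\alpha|\ge\alpha_T}p^{\mathrm{SSE}}\xrightarrow{p}0$. The confidence set that inverts this test therefore lies within $O_p(T^{-1/2})$ of $\alpha$.*

**Remark 3 (Estimators with convex weights).** Difference-in-differences and its synthetic-control variants with convex weights compare treated units with a convex combination $\omega$ of controls. Their placebo estimates differ from $\alpha(d'z/N_1-d'\omega)$ by at most $4\max_{i,t}|(Y_0)_{i,t}|$, however the weights are chosen. If $0<d'z<N_1$, the coefficient on $\alpha$ is at most $1-1/N_1$ in absolute value. For large $|\alpha|$, the p-value based on the absolute estimate is then at most $\big[1+\binom{N-N_1}{N_1}\big]/R$, which vanishes under Assumption 2(i).

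## 4 Numerical illustration

Suppose that half of the units are treated, that the factor structure includes time effects, and that $w'M_Fw/T\to1/4$. Then $\mathcal D=1/16$ and $\rho=0$. Table 1 evaluates (1) at $\delta=\delta_T$. The entries are values of the limit formula, not simulation results.

**Table 1:** Asymptotic power of the 5% placebo test with surplus factors

| $T$ | $\alpha=0.5\sigma$ | $\alpha=\sigma$ | $\alpha=2\sigma$ | $\alpha=4\sigma$ |
|---|---|---|---|---|
| 50 | 1.00 | 0.48 | 0.11 | 0.06 |
| 200 | 0.94 | 0.20 | 0.07 | 0.06 |
| 800 | 0.48 | 0.11 | 0.06 | 0.05 |

Power falls both with the size of the effect and with the size of the panel. These figures do not imply that the p-values in Cardoso et al. (2026) are distorted, since their panel is short and their IFE estimates are small. They do imply that a large IFE placebo p-value is not, by itself, evidence of a small effect.

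## 5 Conclusion

A placebo test needs its estimator to behave well under false assignments, and the IFE estimator does not. Its factors absorb the true effect, and its placebo coefficients become as large as that effect. The test then loses its power in a randomized experiment with homogeneous effects, while a test based on fit remains consistent. Our large-panel results assume iid errors and $N$ proportional to $T$. They do not cover effects of order $T^{-1/2}$ or smaller, so we make no claim about the local efficiency of either test.

## A Proofs

Throughout, $Q_k(v)=\mathrm{SSE}_k(Y_0+vw')$, so that $\hat\alpha(z)$ minimizes $a\mapsto Q_k(\alpha d-az)$.

### Fixed panels

Let $X=Y_0M_w$. For $v\ne0$, define

$$
\Psi(v)=\mathrm{SSE}_{k-1}(M_vX)=\min\{\|X-PX\|^2:\ P\text{ an orthogonal projection of rank }k,\ Pv=v\}.
$$

This is a continuous function of the line through $v$. For any matrix $W$, let $W^\circ$ be the residual from a best approximation of rank at most $k-1$.

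**Lemma A.1.** *$Q_k(v)-\Psi(v)\to0$ as $\|v\|\to\infty$, uniformly in the direction of $v$.*

*Proof.* In orthonormal bases that start with $v/\|v\|$ and $w/\|w\|$, write

$$
Y_0+vw'=\begin{pmatrix}x&g'\\h&W\end{pmatrix}.\tag{2}
$$

The norms of $g$, $h$ and $W$ are at most $\|Y_0\|$, while $|x|\ge\|v\|\|w\|-\|Y_0\|$ and $\Psi(v)=\|W^\circ\|^2$. Replacing $W$ with $W-W^\circ+hg'/x$ gives a matrix of rank at most $k$. Hence

$$
Q_k(v)\le\|W^\circ-hg'/x\|^2.\tag{3}
$$

A best rank-$k$ approximation, with blocks $\hat x,\hat g,\hat h,\hat W$, is therefore within a bounded distance of (2). Its Schur complement $\hat W-\hat h\hat g'/\hat x$ has rank at most $k-1$. Thus $Q_k(v)^{1/2}\ge\|W-\hat W\|\ge\|W^\circ\|-O(1/\|v\|)$. ∎

**Lemma A.2.** *For almost every $Y_0$ and all distinct $d,z\in\mathcal Z$:*

*(a) the function $a\mapsto Q_k(ad)$ has a nonempty compact set of minimizers;*

*(b) $\Psi$ has a unique minimizing line in $\mathrm{span}(d,z)$, which contains none of $d$, $z$, $d+z$ and $d-z$.*

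*Proof.* We first note that, for a fixed vector $b\neq0$ and matrices $W$ with both dimensions at least $k$, we have $b'W^\circ\ne0$ for almost every $W$. Indeed, if $W$ is standard Gaussian, then $W^\circ$ is almost surely unique and nonzero, and its law is invariant under left rotations.

Fix a unit vector $u\in\mathrm{span}(d,z)$, and take the bases in (2) with $v$ along $u$. The blocks $g,h,W$ are free linear coordinates of $Y_0$. Let $b\ne0$ be orthogonal to $u$ in $\mathrm{span}(d,z)$, viewed as a vector in $\mathbb R^{N-1}$. By Fubini's theorem, $h'W^\circ g\ne0$ and $b'W^\circ g\ne0$ almost everywhere.

For (a), take $u$ along $d$. As $h'W^\circ g\ne0$, (3) gives $Q_k(ad)<\Psi(d)$ for large $|a|$ of the appropriate sign. Since $Q_k(ad)\to\Psi(d)$ as $|a|\to\infty$, the claim follows.

For (b), we have $\Psi(u+\epsilon b)\le\|W^\circ-\epsilon bg'\|^2<\Psi(u)$ for small $\epsilon$ of the appropriate sign. So each of the four listed directions is a minimizer only on a null set.

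It remains to prove uniqueness. Let $\mathcal P$ be the compact set of rank-$k$ projections whose range contains a line of $\mathrm{span}(d,z)$. The function $X\mapsto\max_{P\in\mathcal P}\|PX\|^2$ is convex, and $2PX$ is a subgradient for every maximizer $P$. Convex functions are differentiable almost everywhere, so all maximizers share the same $PX$ for almost every $X$.

If $PX$ had rank below $k$, the minimum of $\Psi$ on the plane would be at least $\|X^\circ\|^2$. But $\Psi(d)\le\|M_dX^\circ\|^2<\|X^\circ\|^2$ almost everywhere. Hence $PX$ has rank $k$ and determines $P$. The range of $P$ contains every minimizing line and does not contain $d$, so it meets the plane in a single line. ∎

**Lemma A.3.** *Let $|r|<1$ and $A\ne C$. The ratio $(Ax^2+2Bxy+Cy^2)/(x^2+2rxy+y^2)$ has a unique maximizing line, on which $x^2-y^2$ has the sign of $A-C$.*

*Proof.* Put $t_\pm=\sqrt{(1\pm r)/2}\,(x\pm y)$. The denominator is $t_+^2+t_-^2$, the forms $x^2+y^2$ and $xy$ are diagonal in $(t_+,t_-)$, and $x^2-y^2=2t_+t_-/\sqrt{1-r^2}$. The off-diagonal entry of the numerator thus has the sign of $A-C$. A symmetric $2\times2$ matrix with a nonzero off-diagonal entry has a simple top eigenvalue. The product of the coordinates of its top eigenvector has the sign of that entry. ∎

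*Proof of Proposition 1.* For $z\ne d$, Lemma A.2(b) lets us write the minimizing line as the span of $d-c(d,z)z$, with $c(d,z)\notin\{0,1,-1\}$. The line is the same for the pair $(z,d)$, and so

$$
c(d,z)\,c(z,d)=1.\tag{4}
$$

Since $\|\alpha(d-cz)\|\ge|\alpha|\,\|M_zd\|$, Lemma A.1 gives $Q_k(\alpha(d-cz))\to\Psi(d-cz)$ uniformly in $c\in\mathbb R$ as $|\alpha|\to\infty$. The limit has a unique minimizer, and it tends to the strictly larger value $\Psi(z)$ as $|c|\to\infty$. Hence $\hat\alpha(z)$ exists for large $|\alpha|$, and $\hat\alpha(z)/\alpha\to c(d,z)$. By Lemma A.2(a), $\hat\alpha(d)-\alpha$ is bounded.

Say that $d$ beats $z$ if $|c(d,z)|<1$. By (4), exactly one member of each pair beats the other. As $\mathcal Z$ is finite, for all large $|\alpha|$ we have

$$
Rp=Rp_\infty(d)=1+\#\{z:\ z\text{ beats }d\}.
$$

(i) The average number of defeats is $(R-1)/2$, which gives the mean. Suppose that $s\ge1$ assignments have $p_\infty\le\tau$. The matches among them produce $s(s-1)/2$ defeats, so $1+(s-1)/2\le\tau R$. Hence $s\le2\tau R-1$.

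(ii) For $k=1$, $\Psi(v)=\|X\|^2-\|X'v\|^2/\|v\|^2$. The numbers $\|X'z\|$, $z\in\mathcal Z$, are distinct almost everywhere. By Lemma A.3 with $r=d'z/N_1$, $d$ beats $z$ if and only if $\|X'd\|>\|X'z\|$. Thus $Rp_\infty(d)$ is the rank of $d$ in a strict ordering.

(iii) Assignments are now coordinate vectors. We show that any pattern of wins among the first $m=N-k+1$ units can occur.

Let $B$ be the projection whose kernel is spanned by the last $k-2$ coordinate vectors and by a unit vector with entries $q_1>\dots>q_{m+1}>0$ and zeros elsewhere. Its leading $m\times m$ block $B_m$ is positive definite and has a strictly increasing diagonal. Define a symmetric $m\times m$ matrix $H$ by $H_{ii}=\epsilon iB_{ii}$ and, for $i<j$,

$$
H_{ij}=\epsilon jB_{ij}\ \text{ if $j$ is to beat $i$},\qquad H_{ij}=1\ \text{ otherwise}.
$$

Consider $v'Hv/v'B_mv$ for $v$ with entries $x$ and $y$ in positions $i$ and $j$. In the first case, it equals $\epsilon j-\epsilon(j-i)B_{ii}x^2/v'B_mv$, which is maximal only at $x=0$. In the second case, as $\epsilon\downarrow0$, its maximizers converge to $x/y=\sqrt{B_{jj}/B_{ii}}>1$. Fix a small $\epsilon>0$.

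Choose $c$ such that $cB_m+H>0$. Since $\ker B$ is complementary to the first $m$ coordinates, $cB_m+H$ is the leading block of a positive semidefinite matrix $G$ with kernel $\ker B$. Since $T>N$, for every $\kappa>0$ there is a $Y_0$ with $XX'=\kappa(I-B)+G$. As $\kappa\to\infty$, the range of the optimal projection in the definition of $\Psi(v)$ converges to $\ker B+\mathrm{span}(v)$. Therefore

$$
\Psi(v)\uparrow\mathrm{tr}\,G-c-v'Hv/v'B_mv
$$

for unit vectors $v$ supported on the first $m$ coordinates, uniformly by Dini's theorem. For large $\kappa$, we obtain the prescribed wins. They persist under small changes in $Y_0$, because each is a strict inequality between the minima of $\Psi$ over $|x|\ge|y|$ and over $|x|\le|y|$.

Let $s$ be the largest odd integer not exceeding $2\tau N-2k+1$. The claim is trivial if $s<1$. Otherwise, place $s$ of the first $m$ units on a circle. Let each beat the next $(s-1)/2$ units on the circle and all the other $m-s$ units. Each of these $s$ units has $Np_\infty\le1+(s-1)/2+(k-1)\le\tau N$, and $s\ge2\tau N-2k-1$. ∎

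### Large panels

**Lemma A.4.** *Let $X=\begin{pmatrix}H&B\\C&W\end{pmatrix}$, where $H$ is $q\times q$ and invertible. Suppose that $B$, $C$ and $W$ have operator norms at most $\eta$, and put $\epsilon=\eta\|H^{-1}\|_2$.*

*(a) If $\epsilon\le1/4$, then $\big|\mathrm{SSE}_q(X)-\|W\|^2\big|\le4\epsilon(\|B\|^2+\|C\|^2)$.*

*(b) As $\epsilon\to0$, with a constant that depends only on $q$,*

$$
\mathrm{SSE}_q(X)=\|W-CH^{-1}B\|^2-\|W'CH^{-1}\|^2-\|H^{-1}BW'\|^2+O(\eta^2\epsilon^3).
$$

*Proof.* (a) Let $X_*$ be the rank-$q$ matrix that has $CH^{-1}B$ in place of $W$. Then

$$
\mathrm{SSE}_q(X)\le\|W-CH^{-1}B\|^2\le\|W\|^2+2\epsilon\|B\|\|C\|+\epsilon^2\|B\|^2.
$$

Conversely, a best rank-$q$ approximation $\hat X$ satisfies $\|X-\hat X\|_2=s_{q+1}(X)\le2\eta$. Its blocks thus satisfy $\|\hat H^{-1}\|_2\le2\epsilon/\eta$ and $\hat W=\hat C\hat H^{-1}\hat B$. With $e=\|\hat B-B\|^2+\|\hat C-C\|^2$, we obtain

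$$
\mathrm{SSE}_q(X)\ge e+\|W\|^2-4\epsilon\|\hat B\|\|\hat C\|\ge e+\|W\|^2-4\epsilon(e+\|B\|^2+\|C\|^2).
$$

Since $4\epsilon\le1$, this proves (a).

(b) Write $X=X_*+\Delta$. The only nonzero block of $\Delta$ is $W-CH^{-1}B$, so $\|\Delta\|_2\le2\eta$. Also, $s_q(X_*)\ge s_q(H)=\eta/\epsilon$. With $J=CH^{-1}$, the matrix $U_*=(I,J')'(I+J'J)^{-1/2}$ is an orthonormal basis of the column space of $X_*$. Define $V_*$ likewise for the row space. Since $\|J\|_2$ and $\|H^{-1}B\|_2$ are at most $\epsilon$,

$$
\|U_*'\Delta\|^2=\|W'CH^{-1}\|^2+O(\eta^2\epsilon^3),\qquad\|\Delta V_*\|^2=\|H^{-1}BW'\|^2+O(\eta^2\epsilon^3),
$$

and $\|U_*'\Delta V_*\|=O(\eta\epsilon^2)$. In bases that extend $U_*$ and $V_*$, the off-diagonal blocks of $X$ have norm $O(\eta\epsilon)$. The inverse of its leading block has norm $O(\epsilon/\eta)$. Part (a) then gives

$$
\mathrm{SSE}_q(X)=\|\Delta\|^2-\|U_*'\Delta\|^2-\|\Delta V_*\|^2+\|U_*'\Delta V_*\|^2+O(\eta^2\epsilon^3),
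$$

which is the claim. ∎

From now on, Assumptions 1 and 2 hold. We rescale so that $\sigma=1$, write $q=k_0+1$, and fix $\nu\in(0,1/6)$.

**Lemma A.5.** *Uniformly over unit vectors $x,\tilde x\in\mathbb R^N$ and $y\in\mathbb R^T$ in subspaces of bounded dimension that are independent of $E$,*

$$
x'Ey=O_p(1),\qquad x'EE'\tilde x=Tx'\tilde x+o_p(T),
$$

$$
x'EE'Ey=O_p(T^{1+\nu}),\qquad x'(EE')^2\tilde x=T(N+T)x'\tilde x+o_p(T^2).
$$

*The same holds for $E'$, with $N$ and $T$ exchanged.*

*Proof.* By bilinearity, it suffices to consider deterministic vectors. The means of $E$, $EE'$, $EE'E$ and $(EE')^2$ are $0$, $TI$, $\mathbb E(e_{1,1}^3)\mathbf 1\mathbf 1'$ and $[T(N+T)+O(T)]I$. The first form has unit variance.

For the form $f$ of degree $j\in\{2,3,4\}$, let $f^{(i,t)}$ be its value when $e_{i,t}$ is set to zero. The Efron–Stein inequality gives $\mathrm{Var}(f)\le\sum_{i,t}\mathbb E(f-f^{(i,t)})^2$. Expand the difference according to which $l\ge1$ of the $j$ matrix factors supply $e_{i,t}$.

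A term with $l=1$ equals $e_{i,t}a_ib_t$, for vectors with $\|a\|\|b\|\le\|E\|_2^{j-1}$. A term with $l\ge2$ is bounded by $|e_{i,t}|^l$ times the absolute $i$th or $t$th coordinate of a vector of norm at most $\|E\|_2^{j-l}$. The sums of their squares over $(i,t)$ are thus at most $\max e_{i,t}^2\,\|E\|_2^{2j-2}$ and $(N+T)\max e_{i,t}^{2l}\,\|E\|_2^{2j-2l}$. For sub-Gaussian entries, $\|E\|_2/\sqrt T$ and $\max|e_{i,t}|/\log T$ have bounded moments of every order. Hence $\mathrm{Var}(f)=O(T^{j-1+2\nu})$. ∎

Let $z$ be uniform on $\mathcal Z$ and independent of $(d,E)$. The law of large numbers for sampling without replacement gives $\Lambda'd/N\xrightarrow{p}\pi\bar\lambda$, the same limit for $z$, and $d'z/N\xrightarrow{p}\pi^2$. The Gram matrix of $(\Lambda,d,z)/\sqrt N$ therefore has a positive definite limit. Define $\theta(v)=\|M_\Lambda v\|\|M_Fw\|$ and $u(v)=M_\Lambda v/\|M_\Lambda v\|$. Uniformly in $c\in\mathbb R$,

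$$
\theta(d-cz)^2=NT\,\mathcal D\,(1-2\rho c+c^2)(1+o_p(1)).\tag{5}
$$

**Lemma A.6.** *Let $\theta_T/\sqrt T\to\infty$. The following hold uniformly over $v\in\mathrm{span}(d,z)$ with $\theta=\theta(v)\ge\theta_T$.*

*(a) If $k>k_0$, there is a random $c_k$ that does not depend on $v$ such that*

$$
Q_k(v)=c_k-\big(\|E'u(v)\|^2-T\big)-NT/\theta^2+o_p\big(\sqrt T+T^2/\theta^2\big).
$$

*(b) If $k\ge k_0$, then $Q_k(v)-Q_k(0)\ge2\sqrt{NT}-o_p(T)$.*

*Proof.* Let $U_\Lambda$ and $V_F$ be orthonormal bases for the columns of $\Lambda$ and $F$. Put $U=(U_\Lambda,u(v))$ and $V=(V_F,M_Fw/\|M_Fw\|)$. The columns of $U$ lie in $\mathrm{span}(\Lambda,d,z)$, so Lemma A.5 applies uniformly in $v$. We use Lemma A.4 with $\eta=\|E\|_2=O_p(\sqrt T)$ and

$$
H=H_0+U'EV,\qquad B=U'EM_V,\qquad C=M_UEV,\qquad W=M_UEM_V,
$$

where

$$
H_0=U'(\Lambda F'+vw')V=\begin{pmatrix}I&a_1\\0&1\end{pmatrix}\begin{pmatrix}U_\Lambda'\Lambda F'V_F&0\\0&\theta\end{pmatrix}\begin{pmatrix}I&0\\a_2'&1\end{pmatrix}.
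$$

Here $a_1=U_\Lambda'v/\|M_\Lambda v\|$ and $a_2=V_F'w/\|M_Fw\|$ are uniformly $O_p(1)$. It follows that $H_0^{-1}=\mathrm{diag}(0,1/\theta)+O_p(1/T)$. As $U'EV=O_p(1)$,

$$
\|H^{-1}\|=(1+o_p(1))/\theta+O_p(1/T).\tag{6}
$$

Lemma A.5 gives $BB'=TI+o_p(T)$ and $C'C=NI+o_p(T)$. Expanding $M_U$ and $M_V$ gives $BW'C=U'EE'EV+O_p(T)=O_p(T^{1+\nu})$. With $\Gamma=EM_VE'$, we have $\|\Gamma U-EE'U\|=O_p(\sqrt T)$, and so

$$
BW'WB'=U'\Gamma^2U-(U'\Gamma U)^2=NT\,I+o_p(T^2).
$$

By symmetry, $C'WW'C=NT\,I+o_p(T^2)$. Each of $\|CH^{-1}B\|^2$, $\|W'CH^{-1}\|^2$ and $\|H^{-1}BW'\|^2$ thus equals $NT\|H^{-1}\|^2(1+o_p(1))$. Lemma A.4(b) yields

$$
Q_q(v)=\|W\|^2-NT\|H^{-1}\|^2(1+o_p(1))+O_p\big(T^{1+\nu}\|H^{-1}\|+T^{5/2}\|H^{-1}\|^3\big).
$$

Moreover, $\|W\|^2=\|M_\Lambda EM_V\|^2-\|E'u(v)\|^2+O_p(1)$. Using (6) and $2T^{5/4}/\theta\le\sqrt T+T^2/\theta^2$, we obtain (a) for $k=q$, with $c_q=\|M_\Lambda EM_V\|^2-T$.

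For larger $k$, put $\mu=(\sqrt N+\sqrt T)^2$. We use eigenvalue rigidity for matrices with independent standardized entries and bounded moments of every order (Bloemendal et al., 2014, Theorem 2.10). It implies that $s_j(E)^2=\mu+O_p(T^{1/3+\nu})$ for each fixed $j$. If $S$ has rank at most $r<j$, Weyl's inequalities give $s_{j+r}(E)\le s_j(S+E)\le s_{j-r}(E)$. Hence, uniformly over such $S$,

$$
s_j(S+E)^2=\mu+o_p(\sqrt T).\tag{7}
$$

Thus $Q_k(v)=Q_q(v)-(k-q)\mu+o_p(\sqrt T)$, which completes (a).

For (b), part (a) implies $Q_k(v)\ge c_q-(k-q)\mu-o_p(T)$ for $k\ge q$. This also holds for $k=k_0$ by (7), because $Q_{k_0}(v)\ge Q_q(v)+s_{q+1}(Y_0+vw')^2$. Next, Lemma A.4(a) in the bases $U_\Lambda$ and $V_F$ gives

$$
Q_{k_0}(0)=\|M_\Lambda EM_F\|^2+O_p(\sqrt T)=c_q+T+N+o_p(T).
$$

By (7), $Q_k(0)=c_q+T+N-(k-k_0)\mu+o_p(T)$. The claim follows from $\mu-N-T=2\sqrt{NT}$. ∎

Since $\theta_T$ is arbitrary, Lemma A.6(b) and (5) imply that

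$$
\hat\alpha(d)-\alpha=O_p(T^{-1/2})\quad\text{for every }k\ge k_0.\tag{8}
$$

In addition, $\mathrm{SSE}_{2q}(E)\le Q_q(v)\le\|E\|^2$ for every $v\in\mathbb R^N$, and so

$$
\sup_v|Q_q(v)/(NT)-1|\xrightarrow{p}0.\tag{9}
$$

*Proof of Proposition 2.* (i) By (8), $\hat\alpha(d)/\alpha\xrightarrow{p}1$. Define $S_{dz}=u(d)'(EE'-TI)u(z)/\sqrt{2T}$, and likewise $S_{dd}$ and $S_{zz}$. These have mean zero and bounded variance. By (5) and $\sqrt T|\alpha|\to\infty$, Lemma A.6(a) applies to $v=\alpha(d-cz)$ for all $c$ at once. Uniformly in $c\in\mathbb R$,

$$
\frac{c_k-Q_k(\alpha(d-cz))}{\sqrt{2T}}=\frac{S_{dd}+\delta_T\sqrt{1-\rho^2}-2cS_{dz}+c^2S_{zz}}{1-2\rho c+c^2}+o_p(1+\delta_T).\tag{10}
$$

The left side is maximal at $c=\hat\alpha(z)/\alpha$. If $\delta=\infty$, dividing by $\delta_T$ shows that $\hat\alpha(z)/\alpha\xrightarrow{p}\rho<1$. Hence $\mathbb Ep\to0$.

Now let $\delta<\infty$, and draw independent placebo assignments $z_1,\dots,z_J$. Given the assignments, $(S_{dd},S_{z_1z_1},\dots,S_{z_Jz_J})$ is a normalized sum over the iid columns $e_t$ of $E$. For unit vectors $x$ and $y$,

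$$
\mathrm{Cov}\big((x'e_t)^2,(y'e_t)^2\big)=2(x'y)^2+(\mathbb Ee_{1,1}^4-3)\textstyle\sum_ix_i^2y_i^2.
$$

The entries of $u(d)$ and $u(z_j)$ are uniformly $O_p(N^{-1/2})$, since the loadings are bounded. Their pairwise inner products converge to $\rho$. By Lyapunov's theorem, the vector converges in distribution to $(\rho Z_*+\sqrt{1-\rho^2}\,Z_j)_{j=0}^J$, where $Z_*,Z_0,\dots,Z_J$ are independent standard normals.

In particular, with probability arbitrarily close to one, $(S_{dd},S_{dz},S_{zz})$ lies in a compact set on which $S_{zz}\ne S_{dd}+\delta\sqrt{1-\rho^2}$. On such a set, Lemma A.3 shows that the limiting ratio in (10) has a unique maximizing line. This line is continuous in the coefficients and bounded away from $c=\pm1$. By uniform convergence, the line through $(1,-\hat\alpha(z)/\alpha)$ is within $o_p(1)$ of it. Therefore, with probability tending to one,

$$
|\hat\alpha(z)|\ge|\hat\alpha(d)|\iff S_{zz}>S_{dd}+\delta\sqrt{1-\rho^2}.\tag{11}
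$$

It follows that, for every $J$,

$$
\mathbb Ep^J=\Pr\Big(\min_{j\le J}|\hat\alpha(z_j)|\ge|\hat\alpha(d)|\Big)\to\Pr\Big(\min_{1\le j\le J}Z_j>Z_0+\delta\Big)=\mathbb E\big[1-\Phi(Z_0+\delta)\big]^J.
$$

Convergence of moments on $[0,1]$ implies convergence in distribution. The limit law is continuous, which gives (1).

(ii) For $j<q$, we have $Q_j(v)\ge Q_q(v)+s_{j+1}(Y_0+vw')^2$. In a placebo regression, (5) and (6) show that $s_q(Y_0+vw')\ge1/\|H^{-1}\|$ is at least of order $T$, uniformly in $a$. By (9) and $g_T\to0$, the criterion selects $k\ge q$ with probability tending to one.

In the actual regression, if $k_0\ge1$, then $s_{k_0}(Y_0+vw')\ge s_{k_0}(Y_0M_w)$ is at least of order $T$. So the criterion selects $k\ge k_0$. Now (8) and (11), with $\delta=0$, hold simultaneously for the finitely many remaining values of $k$. The right side of (11) does not depend on $k$, and the moment argument applies unchanged. ∎

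*Proof of Proposition 3.* Consistency follows from (8). We have $Q_{k_0}(v)=Q_q(v)+s_q(Y_0+vw')^2$ and $s_q(\Lambda F'+vw')\le s_{k_0}(\Lambda F')=O(T)$. By (9) and Weyl's inequality, uniformly in $v$,

$$
Q_{k_0}(v)/(NT)=1+s_q(\Lambda F'+vw')^2/(NT)+o_p(1).
$$

This singular value is the minimum of $\|(\Lambda F'+vw')x\|$ over unit vectors $x\in\mathrm{span}(F,w)$. Put $v=\alpha d-az$, $y=F'x/\sqrt T$, $t=w'x/\sqrt T$ and $b=at$. The placebo regression then minimizes $\|\Lambda y+\alpha td-bz\|^2/N$, up to $o_p(1)$, over $b\in\mathbb R$ and over $(y,t)$ on an ellipsoid. Allowing any $b$ at $t=0$ does not change the infimum, by continuity.

Let $\beta=\bar\lambda/(1+\pi)$ and $\varpi=\lim T_1/T$. The limiting problem is to minimize the positive definite form

$$
y'Ky+\pi(\xi^2+2\pi\xi\zeta+\zeta^2),\qquad\xi=\beta'y+\alpha t,\quad\zeta=\beta'y-b,
$$

subject to $t^2/\varpi+(y-t\bar f)'\Omega^{-1}(y-t\bar f)=1$. The sample solution approaches the compact set of solutions of this problem in probability. Every solution has $\zeta=-\pi\xi$. Hence $b=(1+\pi)\xi-\alpha t$, and the minimum is $m=y'Ky+\pi(1-\pi^2)\xi^2$.

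Consider arbitrary solutions as $|\alpha|\to\infty$. Let $m_0$ be the smallest eigenvalue of $\Omega K$, and normalize $y_0'\Omega^{-1}y_0=1$. Trying $y\propto y_0$ and $t=-\beta'y/\alpha$ shows that $\limsup m\le m_0$. Thus $\xi$ is bounded and $t\to0$. Since $y'Ky\ge m_0\,y'\Omega^{-1}y\to m_0$, we get $m\to m_0$, $\xi\to0$ and, up to sign, $y\to y_0$. In particular, $\alpha t\to-\beta'y_0\ne0$.

The Lagrange multiplier equals $m$, and the first-order condition for $t$ reads

$$
\pi(1-\pi^2)\,\alpha\xi=m\big[t/\varpi-\bar f'\Omega^{-1}(y-t\bar f)\big]\to-\bar f'Ky_0.
$$

Consequently,

$$
\frac bt+\alpha=(1+\pi)\frac{\alpha\xi}{\alpha t}\to\frac{\bar f'Ky_0}{\pi(1-\pi)\beta'y_0},
$$

and this limit has the sign of $\chi$. For each sufficiently large fixed $|\alpha|$, all solutions thus have $t\ne0$. They satisfy $|b/t|>|\alpha|$ if $\alpha\chi<0$, and $|b/t|<|\alpha|$ if $\alpha\chi>0$. Hence $\mathbb Ep=\Pr(|\hat\alpha(z)|\ge|\hat\alpha(d)|)$ tends to one in the first case and to zero in the second. ∎

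*Proof of Proposition 4.* For every $\alpha$, the actual regression attains a sum of squared errors of at most $Q_k(0)$. By (5) and Lemma A.6(b), with probability tending to one,

$$
\inf_{|\alpha|\ge\alpha_T}\inf_aQ_k(\alpha d-az)>Q_k(0).
$$

The share of $z\in\mathcal Z$ for which this inequality fails bounds $\sup_{|\alpha|\ge\alpha_T}p^{\mathrm{SSE}}$, and its expectation tends to zero. The statement on confidence sets follows by replacing $\alpha$ with $\alpha-a_0$, since $\sqrt T\alpha_T$ may diverge arbitrarily slowly. ∎
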